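\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\loss}{\mathcal L}
\newcommand{\bx}{\mathbf x}
\DeclareMathOperator{\Ln}{Ln}
\DeclareMathOperator{\cost}{cost}

\title{\Large\bfseries Occam's Razor without Hypotheses:\\
A Tight Generalization Bound for Learning from a Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Suppose that a yes/no test accepts $k$ examples drawn from a distribution $P$, and that on average it accepts at most $M$ labelings of their instances. We show that $2k$ examples and polynomially many calls to the test suffice to predict a fresh label with probability at least $(\delta/2M)^{1/k}$, where $\delta$ is the confidence parameter. Up to the two factors of $2$, this is the guarantee of Occam's razor for a class of $M$ hypotheses, and it is tight. However, the test need not produce a hypothesis or come from a hypothesis class, and it need only work for $P$. Earlier efficient reductions from testing to learning increase the sample size polynomially. As consequences, we characterize the sample complexity of polynomial-time learning under any fixed distribution up to constant factors at constant accuracy, and we obtain a boosting algorithm whose error is bounded in terms of the number of labelings on which AdaBoost succeeds, with no assumption on the weak hypotheses.
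\end{abstract}

\section{Introduction}

A test is an algorithm that looks at a labeled sample and says only whether the labels seem right. Formally, let $P$ be a distribution on $\cX\times\cY$, where $\cY$ is a set of $q$ labels. An algorithm $\cT$ is a \emph{$(k,M)$-test} for $P$ if it accepts $k$ i.i.d.\ examples from $P$ with probability one and
\begin{equation}\label{eq:count}
\E_{x_1,\ldots,x_k}\sum_{v\in\cY^k}\p\big(\cT\text{ accepts }((x_1,v_1),\ldots,(x_k,v_k))\big)\le M,
\end{equation}
where the instances are drawn independently from the marginal of $P$. Equivalently, uniformly random labels pass with probability at most $M/q^k$.

Many generalization bounds have a test at their core. Occam's razor~\cite{BEHW87} says that, with probability $1-\delta$, every member of a class of $M$ hypotheses that fits $k$ examples has accuracy at least
\begin{equation}\label{eq:occam}
(\delta/M)^{1/k}\ \ge\ 1-\frac{\ln(M/\delta)}{k}.
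\end{equation}
VC theory~\cite{VC71} replaces the size of the class by the expected number of labelings that it can fit. H{\o}gsgaard's recent tight bound for AdaBoost~\cite{Hog26} is likewise proved by counting the patterns that can be realized with a margin.

All of these arguments use a second fact besides the count: the learner holds a function from a class that was fixed before the sample was drawn. Without this fact the conclusions fail. For instance, if the weak learner may choose its class after seeing the instances, then AdaBoost can have error $1$ although it succeeds on only one labeling (Section~\ref{sec:boost}). This raises the question of whether the count alone is enough. If an efficient procedure succeeds on the true labels and on few others, can we learn efficiently, and from the same amount of data?

With unlimited time one can list all accepted labelings of the training points and the test point, and apply classical transductive arguments~\cite{HLW94,BL03}. In polynomial time one cannot list these labelings, and in general cannot count or sample them. The efficient reductions in the literature~\cite{VZ12,Vad17,KL18,DG24} all increase the sample size polynomially. We show that a factor of two suffices (see Theorem~\ref{thm:main} for a formal statement):
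\begin{quote}
There is an algorithm that, given $2k$ examples from $P$ and $\mathrm{poly}(k,q)$ calls to any $(k,M)$-test for $P$, outputs a randomized predictor whose accuracy, with probability at least $1-\delta$ over the examples, is at least
\[
\Big(\frac{\delta}{2M}\Big)^{1/k}\ \ge\ 1-\frac{\ln(2M/\delta)}{k}.
\]
\end{quote}
The algorithm does not need to know $M$ or $\delta$, and the labels may be noisy. The test is a black box, defined only on samples of size exactly $k$, and the set of labelings that it accepts need not have any structure. The bound is tight: there are tests for which no predictor at all has accuracy above $M^{-1/k}$.

The result follows from a bound for real-valued \emph{scores} in place of tests (Theorem~\ref{thm:score}). We draw three consequences in Section~\ref{sec:consequences}.
\begin{enumerate}
\item Any empirical weak learner can be boosted to error $O(\ln(2M/\delta)/k)$, where $M$ is the expected number of labelings on which AdaBoost keeps its advantage with that weak learner. This gives the rate of~\cite{Hog26} even for weak hypothesis classes that depend arbitrarily on the instances.
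\item For every fixed instance distribution, efficient PAC learning is equivalent to efficient refutation with exponentially small soundness error. At constant accuracy the sample sizes agree up to constant factors. Kothari and Livni~\cite{KL18} asked for a notion of refutation that characterizes distribution-specific learning in the realizable case.
\item For every $P$, efficient scores and efficient learners attain the same log loss, up to an additive $\varepsilon$ and a factor in the sample size that depends only on $\varepsilon$ and $q$.
\end{enumerate}

The learner is Algorithm~\ref{alg:relabel}. It fills the $k$ slots of the test from left to right. The slots to the right of the current one hold real examples, and the slots to the left hold real instances with labels that the algorithm has made up. The made-up labels depend on the training set, so the predictors can overfit. The main point of the proof is that the cost of this overfitting and the training loss together telescope to the logarithm of the count.

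\begin{algorithm}[H]
\caption{Relabel}\label{alg:relabel}
\begin{algorithmic}[1]
\Statex Given a score $G$ of length $k$, integers $b,R\ge1$, and $(b+1)k$ examples $(x_{t,i},y_{t,i})$,
\Statex arranged in blocks $t=1,\ldots,k$ with positions $i=0,\ldots,b$
\For{$t=1,\ldots,k$}
\State Draw $R$ independent \emph{completions} $C_1,\ldots,C_R$. Each consists of one uniformly chosen example from each of the blocks $t+1,\ldots,k$, and comes with fresh coins for $G$.
\State For $x\in\cX$ and $y\in\cY$, define
\[
\widehat Q_t(x,y)=\frac1R\sum_{r=1}^R G\big((x_1,u_1),\ldots,(x_{t-1},u_{t-1}),(x,y),C_r\big),
\qquad
p_t(y\mid x)=\frac{e^{\widehat Q_t(x,y)}}{\sum_{y'}e^{\widehat Q_t(x,y')}}.
\]
\State Draw $J_t$ uniformly from $\{0,\ldots,b\}$, set $x_t=x_{t,J_t}$, and draw $u_t\sim p_t(\cdot\mid x_t)$.
\EndFor
\State Output $p=p_\tau$, where $\tau$ is uniform in $\{1,\ldots,k\}$.
\end{algorithmic}
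\end{algorithm}

\section{Related Work}

The closest work concerns learning from refutation. Building on~\cite{DLS14}, Vadhan~\cite{Vad17} showed that distribution-free PAC learning is polynomially equivalent to distinguishing realizable labels from random ones. Kothari and Livni~\cite{KL18} proved an analogue for agnostic learning under a fixed distribution, in which a refuter on $k$ examples yields a learner using $O(k^3/\varepsilon^2)$ examples. Both combine Yao's hybrid argument~\cite{Yao82} with boosting. Their assumptions are incomparable to ours. They allow constant soundness error, but the refuter must also accept the modified distributions that boosting creates. We assume acceptance for a single distribution, and then strong learning requires exponentially small soundness error (Section~\ref{sec:tight}). We do not improve their bounds for refuters with constant soundness error.

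Daskalakis and Golowich~\cite{DG24} learn a total or partial class of VC-dimension $d$ from a yes/no consistency oracle, with a sample size that grows as $\tilde O(d^3)$. Such an oracle is a particular test, with $M\le(ek/d)^d$ for $k\ge d$, so our bound is linear in $d$ in this case.

If a polynomial increase in the sample size is allowed, then our equivalence for the log loss is in essence the characterization of pseudoentropy by Vadhan and Zheng~\cite{VZ12}, which is closely related to the hardcore lemma~\cite{Imp95,Hol05}. Their proof runs multiplicative weights for many rounds. The contribution here is the preservation of the sample size. For comparison, Blanc, Hayderi, Koch and Tan~\cite{BHKT24} showed that smooth boosting, which underlies the hardcore lemma, must increase the sample size by a factor $\tilde\Omega(1/\gamma^2)$ when the advantage is $\gamma$.

Our proof uses several known devices. Its telescoping step is the performance difference lemma of Kakade and Langford~\cite{KL02}, with the real data in the role of the expert, as in imitation learning~\cite{RB14}. Estimating a value by completing a sequence at random is known as random playout~\cite{CS11,RSS12}. There the future labels are random, whereas we use real future labels and made-up past labels. This matters because random labels pass a test only with exponentially small probability. Selecting one example from each block is a form of the ghost sample~\cite{VC71}, used in this way in~\cite{SZ20}, and the change of measure is of PAC-Bayesian type~\cite{Zha06,Cat07}.

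\section{Setup and Notation}

Throughout, $\cY$ has $q\ge2$ elements and $P$ is a distribution on $\cX\times\cY$. All functions are assumed to be measurable. For $\bx\in\cX^k$ and $v\in\cY^k$, we write $(\bx,v)$ for the sample $((x_1,v_1),\ldots,(x_k,v_k))$. We let $\Ln(t)=\max\{1,\ln t\}$. In running times, arithmetic operations, exponentials and logarithms have unit cost, and algorithms are assumed to respect their time bounds on all inputs.

A \emph{predictor} $p$ assigns to each $x$ a distribution $p(\cdot\mid x)$ on $\cY$. A classifier is the special case in which these distributions are point masses. For $(X,Y)\sim P$ and an integer $b\ge1$, define
\[
\loss_P(p)=1-\E\,p(Y\mid X),\qquad
\loss_P^{\log}(p)=-\E\ln p(Y\mid X),\qquad
\loss_P^{b}(p)=-b\ln\E\big[p(Y\mid X)^{1/b}\big].
\]
The first is the error probability and the second is the log loss. The third interpolates between them: $\loss^1_P(p)=-\ln(1-\loss_P(p))$, and $\loss_P^b(p)$ tends to $\loss_P^{\log}(p)$ as $b\to\infty$.

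A \emph{test of length $k$} is a possibly randomized algorithm that accepts or rejects each element of $(\cX\times\cY)^k$. Its \emph{count} is the left-hand side of~\eqref{eq:count}, and its \emph{rejection probability} is the probability that it rejects a sample from $P^k$.

A \emph{score of length $k$ and range $\Lambda$} is a possibly randomized algorithm $G$ that maps $(\cX\times\cY)^k$ to $[-\Lambda,0]$. We write $\bar G$ for its mean over its own coins, and set
\[
Z=\E_{\bx}\sum_{v\in\cY^k}e^{\bar G(\bx,v)},
\qquad
\cost_P(G)=\frac{\ln Z-\E_{P^k}\bar G}{k},
\]
where $\bx$ consists of $k$ independent draws from the marginal of $P$. One may view $e^{\bar G}$ as an unnormalized model of all $k$ labels, and $\cost_P(G)$ as its log loss per label. The algorithm never computes $Z$.

Finally, for a sample $S$ arranged in $k$ blocks, $G_S$ denotes the average of $\bar G$ over all ways of selecting one example from each block, in order. If the examples are i.i.d.\ from $P$, then $\E\,G_S=\E_{P^k}\bar G$.

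\section{Upper Bound on the Error of Learning from a Test}

Our main result is derived from the following bound for scores, whose proof is given in Section~\ref{sec:proof}.

\begin{theorem}[Score bound]\label{thm:score}
Let $G$ be a score of length $k$ and range $\Lambda$, let $b\ge1$ and $\xi>0$, and let $R\ge k^2\Lambda^2\ln(q)/(2\xi^2)$. Let $p$ be the output of Algorithm~\ref{alg:relabel} on $S\sim P^{(b+1)k}$. Then
\[
\E\,\loss^b_P(p)\le\cost_P(G)+\frac{\xi}{k}.
\]
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,
\[
\E\big[\loss^b_P(p)\mid S\big]\le\frac{\ln Z-G_S+\ln(1/\delta)+\xi}{k}.
\]
The algorithm makes $kqR$ calls to $G$, and evaluating $p(\cdot\mid x)$ takes $qR$ calls.
\end{theorem}

\begin{theorem}[Occam's razor for tests]\label{thm:main}
Let $\cT$ be a test of length $k$ with rejection probability $\beta$ and count at most $M$, where $M\ge1$, and let $\delta\in(0,1)$. There is an algorithm that takes $S\sim P^{2k}$, makes $O(qk^5\ln^3q)$ calls to $\cT$, runs in time $\mathrm{poly}(k,q)$, and outputs a predictor $p$ with the following properties.
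\begin{enumerate}
\item[(i)] $\E[1-\loss_P(p)]\ge(2M)^{-1/k}(3q)^{-\beta}$.
\item[(ii)] If $\beta=0$, then with probability at least $1-\delta$ over $S$,
\[
\E\big[1-\loss_P(p)\mid S\big]\ge\Big(\frac{\delta}{2M}\Big)^{1/k}.
\]
\item[(iii)] Let $H(x)$ be a most likely label under the average of the outputs of $k$ independent runs on the same $S$. If $\beta=0$, then with probability at least $1-2\delta$,
\[
\loss_P(H)\le\frac{6\ln(2M/\delta)}{k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Lambda=k\ln q+\ln3$, and let $G$ be $0$ when $\cT$ accepts and $-\Lambda$ when it rejects. Run Algorithm~\ref{alg:relabel} with $b=1$ and the smallest $R$ allowed by Theorem~\ref{thm:score} for $\xi=1/3$. Then $R=O(k^4\ln^3q)$.

By Jensen's inequality, $e^{\bar G}\le\p(\cT\text{ accepts})+e^{-\Lambda}$ on every input. Hence $Z\le M+q^ke^{-\Lambda}\le4M/3$. Since $\ln(4/3)+1/3<\ln2$, we get
\[
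\ln Z+\xi\le\ln(2M).
\]
Also $-\E_{P^k}\bar G=\beta\Lambda\le\beta k\ln(3q)$. Theorem~\ref{thm:score} therefore gives
\[
\E\,\loss_P^1(p)\le\frac{\ln(2M)}{k}+\beta\ln(3q).
\]
As $1-\loss_P(p)=\exp(-\loss^1_P(p))$, Jensen's inequality yields~(i).

If $\beta=0$, then $G_S=0$ almost surely, because $G_S\le0$ and $\E\,G_S=0$. The second part of Theorem~\ref{thm:score} and Jensen's inequality yield~(ii). Part~(iii) follows from~(ii) by a standard calculation, given in Appendix~\ref{app:calc}.
\end{proof}

\subsection{Tightness}\label{sec:tight}

Let the label be uniform on a fixed set of $\ell\le q$ labels, independently of the instance, and let $\cT$ accept when all labels lie in this set. Then $M=\ell^k$, and no predictor has accuracy above $1/\ell=M^{-1/k}$. Thus the exponent in Theorem~\ref{thm:main} is exact.

For binary labels the dependence on $M$ is tight over the whole range $1\le M\le2^k$. Let $\cX=\{0,1\}$ and $\p(X=1)=\theta$. Let the label be $+1$ when $X=0$ and uniform when $X=1$, and let $\cT$ accept when every occurrence of the instance $0$ has label $+1$. Then $M=(1+\theta)^k$, and every predictor has error at least $\theta/2\ge\ln(M)/(2k)$. For $M=2^{k-1}$, the best accuracy is $1/2+O(1/k)$. So a test for a single distribution that rejects only half of all labelings does not suffice for strong learning.

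Finally, the bound is tight without label noise. Consistency with the class of all binary functions on $d\ge2$ points is a test with $M\le2^d$. For this class, every learner that uses $2k$ examples has worst-case error $\Omega(\min\{1,(d+\ln(1/\delta))/k\})$ with probability at least $\delta$, for $\delta\le1/100$~\cite{EHKV89}.

\section{Generalization Bound for Scores}\label{sec:proof}

We now prove Theorem~\ref{thm:score}. In each block, the $b$ examples that are not selected serve as a ghost sample for $p_t$. They are not independent of $p_t$, because they appear in the completions of earlier rounds and so influence $u_1,\ldots,u_{t-1}$. However, this is the only way in which they influence $p_t$. We therefore fix the made-up labels, and then sum over their possible values with weights $e^{\bar G}$.

\begin{proof}[Proof of Theorem~\ref{thm:score}]
Let $J=(J_1,\ldots,J_k)$, and let $\omega$ collect the positions and coins used in all completions. The variables $S$, $J$ and $\omega$ are independent. Write $(x_t,y_t)=(x_{t,J_t},y_{t,J_t})$ for the selected examples, $\bx=(x_1,\ldots,x_k)$, and $u=(u_1,\ldots,u_k)$. Every probability $p_t(y\mid x)$ is at least $e^{-\Lambda}/q$, so all logarithms below are bounded.

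For $v\in\cY^k$, let $p_t^v$ be the predictor that round $t$ would define if the earlier made-up labels were $v_1,\ldots,v_{t-1}$. Thus $p_t=p_t^u$. For fixed $J$, $\omega$ and $v$, the predictor $p_t^v$ depends on $S$ only through $x_1,\ldots,x_{t-1}$ and the blocks $t+1,\ldots,k$. Given $S$, $J$ and $\omega$, the vector $u$ has distribution
\[
\rho(v)=\prod_{t=1}^kp_t^v(v_t\mid x_t).
\]

\paragraph{Step 1: a weighted sum over labelings.}
Put $A(p)=\E_{(X,Y)\sim P}[p(Y\mid X)^{1/b}]$, so that $\loss_P^b(p)=-b\ln A(p)$, and define
\[
\Phi_t(v)=\prod_{i\ne J_t}\frac{p_t^v(y_{t,i}\mid x_{t,i})^{1/b}}{A(p_t^v)},
\qquad
W=\sum_{v\in\cY^k}e^{\bar G(\bx,v)}\prod_{t=1}^k\Phi_t(v).
\]
We claim that
\begin{equation}\label{eq:mean}
\E\,W=Z.
\end{equation}
Fix $J$, $\omega$, $v$ and the selected examples. The unselected examples are still i.i.d.\ from $P$. The factor $\Phi_t(v)$ does not involve unselected examples from blocks before $t$. Given the blocks after $t$, the predictor $p_t^v$ is fixed, so $\Phi_t(v)$ has mean one over the unselected examples of block $t$. Integrating over block $1$, then block $2$, and so on, shows that $\prod_t\Phi_t(v)$ has mean one. Summing over $v$ and averaging over $\bx$ proves~\eqref{eq:mean}.

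Until the last step, we fix $S$ and write $\E_S$ for $\E[\,\cdot\mid S]$. Since $u$ has distribution $\rho$, which is everywhere positive,
\[
\E_SW=\E_S\bigg[\frac{e^{\bar G(\bx,u)}\prod_t\Phi_t(u)}{\rho(u)}\bigg].
\]
Jensen's inequality now gives
\begin{equation}\label{eq:jensen}
\ln\E_SW\ \ge\ \E_S\bar G(\bx,u)+\sum_{t=1}^k\E_S\big[\ln\Phi_t(u)-\ln p_t(u_t\mid x_t)\big].
\end{equation}

\paragraph{Step 2: from the ghost examples to the selected example.}
Given $S$, the position $J_t$ is uniform and independent of $p_t$, since the algorithm draws it after defining $p_t$. Therefore
\[
\E_S\bigg[\frac1b\sum_{i\ne J_t}\ln p_t(y_{t,i}\mid x_{t,i})\bigg]
=\E_S\bigg[\frac1{b+1}\sum_{i=0}^b\ln p_t(y_{t,i}\mid x_{t,i})\bigg]
=\E_S\ln p_t(y_t\mid x_t).
\]
It follows that $\E_S\ln\Phi_t(u)=\E_S\ln p_t(y_t\mid x_t)+\E_S\loss_P^b(p_t)$. By the definition of $p_t$,
\[
\ln p_t(y_t\mid x_t)-\ln p_t(u_t\mid x_t)=\widehat Q_t(x_t,y_t)-\widehat Q_t(x_t,u_t).
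\]
Substituting both identities into~\eqref{eq:jensen}, and recalling that $p$ is a uniformly chosen $p_t$, we obtain
\begin{equation}\label{eq:swap}
\ln\E_SW\ \ge\ k\,\E_S\loss_P^b(p)+\E_S\bar G(\bx,u)+\sum_{t=1}^k\E_S\big[\widehat Q_t(x_t,y_t)-\widehat Q_t(x_t,u_t)\big].
\end{equation}

\paragraph{Step 3: telescoping.}
Let $Q_t(x,y)$ be the exact average of
\[
\bar G\big((x_1,u_1),\ldots,(x_{t-1},u_{t-1}),(x,y),C\big)
\]
over all completions $C$ from the blocks $t+1,\ldots,k$. Set $V_0=G_S$ and $V_t=Q_t(x_t,u_t)$ for $t\ge1$, so that $V_k=\bar G(\bx,u)$.

Condition on $S$ and on the first $t-1$ rounds. The example $(x_t,y_t)$, followed by a uniform completion from the blocks $t+1,\ldots,k$, is a uniform completion from the blocks $t,\ldots,k$. Hence
\begin{equation}\label{eq:true}
\E_S\widehat Q_t(x_t,y_t)=\E_SV_{t-1}.
\end{equation}
Now condition on $J_t$ as well. For each $y$, the variable $\widehat Q_t(x_t,y)$ is an average of $R$ independent variables in $[-\Lambda,0]$ with mean $Q_t(x_t,y)$. By the maximal inequality in Appendix~\ref{app:calc},
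\[
\E_S\max_{y\in\cY}\big(\widehat Q_t(x_t,y)-Q_t(x_t,y)\big)\le\Lambda\sqrt{\frac{\ln q}{2R}}\le\frac{\xi}{k}.
\]
In particular,
\begin{equation}\label{eq:fake}
\E_S\widehat Q_t(x_t,u_t)\le\E_SV_t+\frac{\xi}{k}.
\end{equation}
By~\eqref{eq:true} and~\eqref{eq:fake}, the sum in~\eqref{eq:swap} is at least
\[
V_0-\E_SV_k-\xi=G_S-\E_S\bar G(\bx,u)-\xi.
\]
The score of the made-up labels cancels in~\eqref{eq:swap}, and we are left with
\begin{equation}\label{eq:final}
k\,\E_S\loss_P^b(p)\ \le\ \ln\E_SW-G_S+\xi
\qquad\text{for every }S.
\end{equation}

\paragraph{Step 4: conclusion.}
By~\eqref{eq:mean}, the nonnegative random variable $\E_SW$ has mean $Z$. Jensen's inequality gives $\E\ln\E_SW\le\ln Z$, so averaging~\eqref{eq:final} over $S$ proves the first claim. Markov's inequality gives $\E_SW\le Z/\delta$ with probability at least $1-\delta$, which proves the second. The number of calls can be read off from the algorithm, which evaluates $p_t$ only at $x_t$.
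\end{proof}

\section{Consequences}\label{sec:consequences}

\subsection{Boosting without a fixed hypothesis class}\label{sec:boost}

Let $\cY=\{-1,+1\}$, $k\ge2$ and $0<\gamma<1/2$. Let $\cW$ be any algorithm that maps weighted samples to hypotheses. It is an \emph{empirical $\gamma$-weak learner} for a sample if, for every weighting of that sample, it returns a hypothesis with weighted error at most $1/2-\gamma$.

Define a test $\cT_\cW$ that runs AdaBoost with $\cW$ for $\lceil\ln(k)/\gamma^2\rceil$ rounds. It rejects as soon as a weak hypothesis has weighted error above $1/2-\gamma$. It accepts if it completes all rounds, or as soon as a weak hypothesis has weighted error zero. Let $M_\cW$ be its count, that is, the expected number of labelings on which AdaBoost keeps advantage $\gamma$. We use two known facts.

\begin{lemma}[{\cite[pp.~111--113]{SF12}, \cite[Lemma 2]{Hog26}}]\label{lem:margin}
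Suppose that AdaBoost runs for at least $\ln(k)/\gamma^2$ rounds on a sample $(\bx,v)$ of size $k$, and that all weighted errors are at most $1/2-\gamma$. Then its normalized vote $g$, which is a convex combination of the weak hypotheses, satisfies $v_ig(x_i)>\gamma/2$ for all $i$.
\end{lemma}

\begin{lemma}[{See \cite[Example 5.24]{Wai19}}]\label{lem:rad}
There is a universal constant $c$ such that every class $\cH$ of VC-dimension at most $d$, where $d\ge1$, and all points $x_1,\ldots,x_m$ satisfy
\[
\E_\sigma\sup_{h\in\cH}\frac1m\sum_{i=1}^m\sigma_ih(x_i)\le\sqrt{\frac{cd}{m}},
\]
where $\sigma$ is uniform in $\{-1,+1\}^m$.
\end{lemma}

\begin{theorem}[Boosting from the count]\label{thm:boost}
Suppose that $\cW$ is an empirical $\gamma$-weak learner for almost every sample from $P^k$. With $2k$ examples and $\mathrm{poly}(k,1/\gamma)$ calls to $\cW$ per prediction, one obtains a classifier $H$ that, with probability at least $1-2\delta$, satisfies
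\[
\loss_P(H)\le\frac{6\ln(2M_\cW/\delta)}{k}.
\]
Suppose in addition that, for each $\bx\in\cX^k$, the outputs of $\cW$ on all labelings and weightings of $\bx$ lie in a class $\cH_\bx$ of VC-dimension at most $d$, where $d\ge1$. Then this bound is
\[
O\left(\frac{d\Ln(k\gamma^2/d)}{k\gamma^2}+\frac{\ln(1/\delta)}{k}\right).
\]
\end{theorem}

\begin{proof}
The test $\cT_\cW$ has rejection probability zero, and hence $M_\cW\ge1$. The first claim is Theorem~\ref{thm:main}(iii).

For the second claim we bound the count by the Rademacher argument used in~\cite{Hog26}. Fix $\bx$, and suppose that the labelings accepted with positive probability shatter a nonempty set $I\subseteq\{1,\ldots,k\}$. For every $\sigma\in\{-1,+1\}^I$ there is then a convex combination $g$ of members of $\cH_\bx$ with $\sigma_ig(x_i)>\gamma/2$ for all $i\in I$. It is given either by Lemma~\ref{lem:margin} or by a weak hypothesis of error zero. By averaging, some $h\in\cH_\bx$ has $\frac1{|I|}\sum_{i\in I}\sigma_ih(x_i)>\gamma/2$. Lemma~\ref{lem:rad} gives $|I|\le D:=4cd/\gamma^2$. By Sauer's lemma, $M_\cW\le(ek/D)^D$ if $D\le k$, and otherwise $M_\cW\le2^k\le2^D$. The claim follows.
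\end{proof}

The classifier $H$ is not AdaBoost's vote, and the theorem is false for that vote. For example, let the instances be uniform on $[0,1]$ with label $+1$, and let $\cW$ return the hypothesis that is $+1$ on the sample and $-1$ elsewhere. Then $\cH_\bx$ has one member and $M_\cW=1$, but AdaBoost's vote has error $1$.

\subsection{Efficient learning under a fixed distribution}

Let $\cC$ be a class of binary functions, let $\mu$ be a distribution on $\cX$, and let $0<\varepsilon\le1/2$. Call a test of length $k\ge1/\varepsilon$ an \emph{$\varepsilon$-refuter} for $(\cC,\mu)$ if, on instances drawn from $\mu^k$, it accepts the labels of each $f\in\cC$ with probability at least $1-\varepsilon$, and accepts uniformly random labels with probability at most $2^{-(1-\varepsilon)k}$.

\begin{theorem}[Learning and refutation]\label{thm:refute}
The following reductions run in polynomial time.
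\begin{enumerate}
\item[(i)] An $\varepsilon$-refuter of length $k$ yields a learner for $\cC$ under $\mu$ that uses $2k$ examples and has expected error at most $4\varepsilon$.
\item[(ii)] A learner for $\cC$ under $\mu$ that uses $n\ge1$ examples and has expected error at most $\varepsilon^3/16$ yields an $\varepsilon$-refuter of length $\lceil2n/\varepsilon\rceil$.
\end{enumerate}
\end{theorem}

Thus a family of pairs $(\cC,\mu)$ is learnable in polynomial time to every constant error with $O(n)$ examples if and only if it has polynomial-time $\varepsilon$-refuters of length $O(n)$ for every constant $\varepsilon$. Here $n$ may be any polynomially bounded function of the size of the problem, and the hidden constants depend on the accuracy.

\begin{proof}
For~(i), apply Theorem~\ref{thm:main}(i) with $M=2^{\varepsilon k}$ and $\beta\le\varepsilon$. Since $k\ge1/\varepsilon$, the expected error is at most $\ln(2M)/k+\varepsilon\ln6\le\varepsilon\ln24\le4\varepsilon$.

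For~(ii), let $k=\lceil2n/\varepsilon\rceil$ and $\theta=\varepsilon^2/16$. Train the learner on the first $n$ examples, and accept if it errs on at most a $\theta$ fraction of the others. By Markov's inequality, true labels are rejected with probability at most $\varepsilon$. For fixed instances and coins, at most $2^n2^{h(\theta)(k-n)}$ labelings are accepted, where $h$ is the binary entropy. Since $h(\theta)\le2\sqrt\theta=\varepsilon/2$ and $n\le\varepsilon k/2$, this number is at most $2^{\varepsilon k}$.
\end{proof}

For the log loss the equivalence holds at every level of noise, and it preserves the value of the loss.

\begin{theorem}[Learning and scoring]\label{thm:logloss}
Let $P$ be any distribution, let $0<\varepsilon\le1/2$, and put $L=\ln(q/\varepsilon)$.
\begin{enumerate}
\item[(i)] A score $G$ of length $k$ and range $\Lambda$ yields a learner with expected log loss at most $\cost_P(G)+4\varepsilon$. It uses $O(kL^2/\varepsilon)$ examples and $\mathrm{poly}(k,q,\Lambda,1/\varepsilon)$ calls to $G$.
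\item[(ii)] A learner that uses $n\ge1$ examples and has expected log loss $\ell$ yields a score $G$ with $\cost_P(G)\le\ell+3\varepsilon$. It has length $k=\lceil n\ln(q)/\varepsilon\rceil$ and range $kL$, and it runs the learner once.
\end{enumerate}
\end{theorem}

\begin{proof}
For a predictor $p$, let $\tilde p=(1-\varepsilon)p+\varepsilon/q$. Then $0\le-\ln\tilde p\le L$ and $-\ln\tilde p\le-\ln p+2\varepsilon$ pointwise.

For~(i), apply Theorem~\ref{thm:score} with $b=\lceil L^2/(8\varepsilon)\rceil$ and $\xi=\varepsilon$, and output $\tilde p$. By Hoeffding's lemma,
\[
\ln\E\big[\tilde p(Y\mid X)^{1/b}\big]\le-\frac{\loss_P^{\log}(\tilde p)}{b}+\frac{L^2}{8b^2}.
\]
Hence $\loss_P^{\log}(\tilde p)\le\loss_P^b(\tilde p)+\varepsilon\le\loss_P^b(p)+3\varepsilon$, and taking expectations proves the claim.

For~(ii), given $(\bx,v)$, train the learner on the first $n$ examples to obtain $p$, and set
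\[
G(\bx,v)=-n\ln q+\sum_{i=n+1}^k\ln\tilde p(v_i\mid x_i).
\]
For fixed instances and coins, $\sum_ve^{G(\bx,v)}=1$. Jensen's inequality gives $Z\le1$, and so
\[
\cost_P(G)\le\frac{n\ln q+(k-n)(\ell+2\varepsilon)}{k}\le\ell+3\varepsilon.\qedhere
\]
\end{proof}

\appendix
\section{Calculations for Theorems~\ref{thm:score} and~\ref{thm:main}}\label{app:calc}

\paragraph{The maximal inequality.}
Let $N_1,\ldots,N_q$ be random variables, each of which is a centered average of $R$ independent variables with values in an interval of length $\Lambda$. They need not be independent of one another. Hoeffding's lemma gives $\E\,e^{sN_y}\le\exp(s^2\Lambda^2/(8R))$ for $s>0$. Hence
\[
\E\max_yN_y\le\frac1s\ln\sum_y\E\,e^{sN_y}\le\frac{\ln q}{s}+\frac{s\Lambda^2}{8R}.
\]
Taking $s=\sqrt{8R\ln q}/\Lambda$ gives the bound $\Lambda\sqrt{\ln(q)/(2R)}$.

\paragraph{Proof of Theorem~\ref{thm:main}(iii).}
Fix a sample $S$ for which~(ii) holds, and let $a=\ln(2M/\delta)/k$. The errors $\epsilon_1,\ldots,\epsilon_k$ of the $k$ runs are independent, lie in $[0,1]$, and have mean at most $1-e^{-a}\le a$. Since $e^z\le1+2z$ on $[0,1]$, we have $\E\exp(\sum_j\epsilon_j)\le e^{2ka}$. By Markov's inequality, with probability at least $1-\delta$,
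\[
\frac1k\sum_{j=1}^k\epsilon_j\le2a+\frac{\ln(1/\delta)}{k}\le3a.
\]
The left-hand side equals $\loss_P(\bar p)$, where $\bar p$ is the average of the $k$ predictors. If $H(x)\ne y$, then $\bar p(y\mid x)\le1/2$. Therefore $\loss_P(H)\le2\loss_P(\bar p)\le6a$. A union bound with the event in~(ii) completes the proof.

\end{document}
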